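\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{corol}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}
\title{Sharp tracking limits of PID for nonlinear stochastic systems: input gain ratio and reference smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines, up to constant factors, the worst-case steady-state tracking error of the high-gain PID controllers that Zhao and Yuan proposed for second-order nonlinear stochastic systems. Their scalar gains have orders $\epsilon^{-3},\epsilon^{-2},\epsilon^{-1}$ and are designed without the ratio $\kappa$ between the upper and lower bounds on the input Jacobian. First, for symmetric input Jacobians, at least two inputs, and references with bounded $\alpha$-H\"older velocity, we show that the error due to the reference has exact order $\epsilon^{1+\alpha}\kappa^{\max\{1/2-\alpha,0\}}$. Next, we show that the critical exponent $1/2$ becomes $0$ for a single input, and $1$ for nonsymmetric Jacobians with at least three inputs. Finally, in the symmetric multi-input case, the upper bound on the Jacobian can be dropped exactly when the modulus of continuity of the reference velocity is $O(\sqrt h)$. For every other concave modulus we construct one smooth noise-free plant, a ramp disturbance of arbitrarily small slope, and a reference tending to zero, for which every PID controller with positive diagonal gains has unbounded tracking error.
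\end{abstract}

\section{Introduction}
Much of the appeal of proportional-integral-derivative (PID) control lies in how little the designer must know about the plant \cite{AH}. A theory of PID should therefore say which prior information is needed for which task.

For regulation to a constant setpoint, the answer is now quite precise. Explicit gain regions were found for uncertain second-order nonlinear systems in \cite{ZG17}, for non-affine multi-input systems in \cite{ZG22}, and for their stochastic counterparts in \cite{ZZG}. Exact regions were obtained recently for multi-input plants \cite{Z26} and for scalar plants with one-sided derivative bounds \cite{ZZG26}. In both cases linear plants are the worst ones, and no upper bound on the input Jacobian is required.

Zhao and Yuan \cite{ZY} passed from regulation to tracking, with persistent noise and disturbances. They proved that the mean-square error stays bounded when the reference and the disturbance have bounded derivatives. If the reference also has bounded acceleration, they showed that a high-gain tuning makes the error arbitrarily small. Their gains depend on the input Jacobian only through its lower bound $\underline b$. Their hypotheses and error constants, however, also involve an upper bound $\bar b$. This raises the question of whether $\bar b$ is needed for tracking, and how the error depends on it.

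We answer this question with three results, in which $\kappa=\bar b/\underline b$.
\begin{itemize}
\item For the scalar high-gain tuning of \cite{ZY}, we prove an error bound that is explicit in $\kappa$, in the gain parameter, and in the modulus of continuity of the reference velocity. For symmetric input Jacobians it is independent of $\kappa$ as soon as this velocity is $1/2$-H\"older.
\item We prove matching lower bounds. Under the assumptions of \cite[Theorem 1]{ZY}, the worst-case error grows like $\sqrt\kappa$ when there are at least two inputs. Within that class, no such growth occurs for single-input plants or for linear plants.
\item With at least two inputs and no bound $\bar b$, we show that $1/2$-H\"older continuity cannot be replaced by any weaker concave modulus. One plant, one reference and one ramp disturbance then defeat all PID controllers with positive diagonal gains.
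\end{itemize}

The quadratic Lyapunov function below comes from \cite{ZG22,ZZG}, and the idea of smoothing the reference inside the proof comes from \cite{ZY}. Upper bounds of order $\sqrt\kappa$ for gradients evaluated at perturbed points are known in optimization \cite{DGN}. Convex dynamics driven by rough signals are classically estimated by means of an interior ball \cite{Tan,CMR}, with constants that depend on its radius. We avoid that dependence by smoothing each coordinate of the reference velocity on its own time scale, read off from the John ellipsoid \cite{John} of a sublevel set of the input potential.

Section 2 describes the systems and assumptions, and Section 3 states the results. Section 4 proves them, Section 5 concludes, and the Appendix proves the lemmas.

\section{Problem Formulation}
\subsection{Notations}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, and $\iota_1,\dots,\iota_n$ for the standard basis of $\R^n$. Inequalities between symmetric matrices are in the semidefinite order. Expectation is denoted by $\E$, and $x_+=\max\{x,0\}$.

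\subsection{The control systems}
As in \cite{ZY}, the plant is
\begin{equation}\label{sys}
\dd x_1=x_2\,\dd t,\qquad \dd x_2=[f(x_1,x_2,u)+d(t)]\,\dd t+g(x_1,x_2)\,\dd B_t .
\end{equation}
Here $x_1,x_2,u\in\R^n$, the maps $f$ and $g$ are $C^1$ with values in $\R^n$, and $B$ is a scalar Brownian motion. Initial states are deterministic. Given a reference $r$, the controller is
\begin{equation}\label{pid}
u(t)=K_i\int_0^te(\tau)\,\dd\tau+K_pe(t)+K_d\dot e(t),\qquad e=r-x_1 .
\end{equation}

\subsection{Assumptions}
Fix positive constants $L_1,L_2,N_1,N_2,\underline b$, and let $\kappa\in[1,\infty]$.

\medskip\noindent\textbf{Assumption 1.} At every point, with $\theta=\partial f/\partial u$,
\[
\Big\|\frac{\partial f}{\partial x_l}\Big\|\le L_l,\quad \Big\|\frac{\partial g}{\partial x_l}\Big\|\le N_l\quad(l=1,2),\qquad
\frac{\theta+\theta^\top}2\ge\underline bI_n,\quad\|\theta\|\le\kappa\underline b .
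\]
The value $\kappa=\infty$ means that no upper bound is imposed. We distinguish three classes $\mathcal P_0\subset\mathcal P_{1/2}\subset\mathcal P_1$, indexed by what will be their critical exponents:
\begin{itemize}
\item $\mathcal P_1$ consists of all pairs $(f,g)$ satisfying Assumption 1;
\item $\mathcal P_{1/2}$ consists of those with $\theta$ everywhere symmetric;
\item $\mathcal P_0$ consists of those with $\theta$ everywhere diagonal in one fixed orthonormal basis, which may depend on the plant.
\end{itemize}

\begin{remark}
The condition $\underline bI_n\le\theta\le\bar bI_n$ of \cite{ZY} defines $\mathcal P_{1/2}$ with $\kappa=\bar b/\underline b$. The drifts in $\mathcal P_1$ with $\kappa=\infty$ are those of \cite{Z26}. The class $\mathcal P_0$ contains all admissible plants with $n=1$, and all those with $f=f_0(x_1,x_2)+\Theta u$ and $\Theta$ constant and symmetric.
\end{remark}

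Let $M>0$ and $D,\sigma\ge0$. Let $\omega:(0,\infty)\to(0,2M]$ be concave and nondecreasing. Then
\begin{equation}\label{conc}
\omega(ah)\ge\min\{1,a\}\,\omega(h)\qquad(a,h>0).
\end{equation}

\noindent\textbf{Assumption 2.} The deterministic signals $r,d$ are $C^1$, and for all $t\ge0$ and $h>0$,
\[
|\dot r(t)|\le M,\quad|\dot d(t)|\le D,\quad|g(r(t),\dot r(t))|\le\sigma,\quad|\dot r(t+h)-\dot r(t)|\le\omega(h).
\]

\begin{remark}
For $\omega\equiv2M$ the last inequality is automatic, and we recover Assumptions 2 and 3 of \cite{ZY}. Its Assumption 4, $|\ddot r|\le M_2$, is covered by $\omega(h)=\min\{M_2h,2M\}$.
\end{remark}

\section{The main results}
\subsection{PID parameters}
Put $\bar k=(L_1+L_2)(k_p+k_d)/\underline b$. Following \cite{ZZG,ZY}, fix positive numbers $k_i,k_p,k_d$ with
\begin{equation}\label{omega}
k_p^2-2k_ik_d>\bar k+k_dN_1^2/\underline b,\qquad k_d^2-k_p/\underline b>\bar k+k_dN_2^2/\underline b,
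\end{equation}
and take
\begin{equation}\label{gain}
K_i=\frac{k_i}{\epsilon^3}I_n,\qquad K_p=\frac{k_p}{\epsilon^2}I_n,\qquad K_d=\frac{k_d}{\epsilon}I_n,\qquad0<\epsilon\le1 .
\end{equation}
A positive constant is called \emph{structural} if it depends only on $n$, $L_1$, $L_2$, $N_1$, $N_2$, $\underline b$ and $k_i,k_p,k_d$. In particular it is independent of $\kappa,\epsilon,\omega,M,D,\sigma$. We write $a\asymp b$ if $c^{-1}b\le a\le cb$ for a structural $c$.

\subsection{Bounded tracking error}
For $s\in\{0,\frac12,1\}$ define
\begin{equation}\label{Gamma}
\Lambda_s=\sup_{1/\kappa\le h\le1}\frac{\omega(\epsilon h)}{h^s},\qquad
\Gamma_s=\epsilon\Lambda_s+(M+D)\epsilon^3+\sigma\epsilon^{3/2}.
\end{equation}
If $\kappa=\infty$, the supremum is over $0<h\le1$.

\begin{theorem}\label{th1}
Let $(f,g)\in\mathcal P_s$, let Assumption 2 hold, and suppose $\Lambda_s<\infty$. With the gains \eqref{omega}--\eqref{gain}, the closed loop has a unique global solution from every initial state. There are structural constants $c,\beta$ such that, for all $t\ge0$,
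\[
\E\big(|e(t)|^2+\epsilon^2|\dot e(t)|^2\big)\le c\big(|e(0)|^2+\epsilon^2|\dot e(0)|^2+\epsilon^4|u^*|^2\big)\exp(-\beta t/\epsilon)+c\,\Gamma_s^2 ,
\]
where $u^*$ solves $f(r(0),\dot r(0),u^*)+d(0)=0$.
\end{theorem}

\begin{remark}
When $|\ddot r|\le M_2$, Theorem 2 of \cite{ZY} bounds the steady-state root-mean-square error by a multiple of $(M_2+M+D)\epsilon^2+\sigma\epsilon^{3/2}$, with a constant that depends on $\bar b$. Theorem \ref{th1} gives $M_2\epsilon^2+(M+D)\epsilon^3+\sigma\epsilon^{3/2}$ and needs no $\bar b$. For finite $\kappa$, it also gives practical tracking of the position with no bound on $\ddot r$.
\end{remark}

\subsection{Worst-case steady-state performance}
For the gains \eqref{omega}--\eqref{gain}, let
\[
\mathcal E_s=\sup\ \limsup_{t\to\infty}\big(\E|e(t)|^2\big)^{1/2}.
\]
The supremum is over all plants in $\mathcal P_s$, all signals satisfying Assumption 2, and all initial states. An exploding solution counts as an infinite error.

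\begin{theorem}\label{th2}
Suppose that $s=0$, or that $s=\frac12$ and $n\ge2$, or that $s=1$ and $n\ge3$. Then
\[
\mathcal E_s\asymp\Gamma_s .
\]
The lower bound of order $\epsilon\Lambda_s$ already holds for smooth plants $f=f(u)$ with $g=0$, $d=0$ and bounded smooth references.
\end{theorem}

Evaluating \eqref{Gamma} for a H\"older modulus gives the following form.

\begin{corol}
Let $\omega(h)=H\min\{h^\alpha,1\}$, where $0\le\alpha\le1$ and $0<H\le2M$, and let $\kappa<\infty$. In the cases of Theorem \ref{th2},
\[
\mathcal E_s\asymp H\epsilon^{1+\alpha}\kappa^{(s-\alpha)_+}+(M+D)\epsilon^3+\sigma\epsilon^{3/2}.
\]
In particular, under Assumptions 1--3 of \cite{ZY} with $n\ge2$,
\[
\mathcal E_{1/2}\asymp M\epsilon\sqrt{\bar b/\underline b}+D\epsilon^3+\sigma\epsilon^{3/2}.
\]
\end{corol}

\begin{remark}
The mechanism behind the square root is as follows. In the extremal plant, the stiff part of the input map vanishes on a wedge whose angle has order $\kappa^{-1/2}$. A reference oscillating across the wedge, at frequency of order $\kappa$, presses $u$ against the two walls in turn. The transverse forces have order $\kappa$ and cancel on average. The axial forces have order $\sqrt\kappa$ and all have the same sign. For $\omega\equiv2M$ and large $\kappa$, a reference of amplitude $O(M\epsilon/\kappa)$ thus produces an error of order $M\epsilon\sqrt\kappa$. A measurement error enters \eqref{pid} in the same way as a reference.
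\end{remark}

\subsection{Unbounded tracking error}
The next result does not assume \eqref{omega} or \eqref{gain}. The gains may even be chosen with full knowledge of the plant.

\begin{theorem}\label{th3}
Let $n\ge2$ and $D>0$, and suppose $\sup_{0<h\le1}\omega(h)/\sqrt h=\infty$. Put $g=0$ and $d(t)=-Dt\,\iota_1$. There exist
\begin{itemize}
\item a $C^\infty$ map $f=\Phi(u)$ whose Jacobian is symmetric and at least $\underline bI_n$, and
\item a $C^\infty$ reference satisfying Assumption 2, with $r(t)\to0$ and $\dot r(t)\to0$,
\end{itemize}
such that, for all positive definite diagonal matrices $K_i,K_p,K_d$ and all initial states, the solution of \eqref{sys}--\eqref{pid} is global and
\[
\limsup_{t\to\infty}|e(t)|=\infty .
\]
\end{theorem}

Theorems \ref{th1} and \ref{th3} together decide when $\bar b$ can be dispensed with.

\begin{corol}
Let $n\ge2$, $D>0$ and $\kappa=\infty$. Some PID controller with positive diagonal gains keeps $\E|e(t)|^2$ bounded for all plants in $\mathcal P_{1/2}$, all signals satisfying Assumption 2 and all initial states if and only if $\omega(h)=O(\sqrt h)$ as $h\to0$. In that case every controller \eqref{omega}--\eqref{gain} does so.
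\end{corol}

\begin{remark}
The lower bounds concern the classical controller \eqref{pid}, which acts on the unfiltered error. They do not apply to a controller that first smooths the reference. For example, a moving average of $r$ has Lipschitz velocity, so Theorem \ref{th1} applies to it even when $\kappa=\infty$.
\end{remark}

\section{Proofs of the main results}
Replacing $u$ by $\underline bu$, and the gains by $\underline b$ times the gains, we may assume $\underline b=1$. This preserves \eqref{omega}. Unless stated otherwise, $c$ and $C$ are structural constants that may change from line to line. The proofs rest on four lemmas, which are proved in the Appendix.

For $Y=(y_0,y_1,y_2)\in\R^{3n}$, put $\bar y=k_iy_0+k_py_1+k_dy_2$ and $V(Y)=Y^\top(P\otimes I_n)Y$, where
\[
P=\frac12\begin{bmatrix}2k_ik_p&2k_ik_d&k_i\\2k_ik_d&2k_pk_d-k_i&k_p\\k_i&k_p&k_d\end{bmatrix}.
\]
Then $\nabla_{y_2}V=\bar y$ and $\nabla^2_{y_2}V=k_dI_n$. The first lemma is the scalar-gain case of \cite[Lemma 2]{ZY}.

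\begin{lemma}\label{lem1}
The matrix $P$ is positive definite. There is a structural $\gamma$ such that
\[
\big\langle\nabla V(Y),(y_1,y_2,p-\bar y)\big\rangle+\tfrac12k_d|p'|^2\le-\gamma|Y|^2
\]
whenever $|p|\le L_1|y_1|+L_2|y_2|$ and $|p'|\le N_1|y_1|+N_2|y_2|$.
\end{lemma}

The second lemma is the main step in the upper bound. It smooths a signal in a way that is adapted to the input nonlinearity.

\begin{lemma}\label{lem2}
Let $\epsilon=1$ and $\Lambda=\Lambda_s<\infty$. Let $\Psi\in C^1(\R^n,\R^n)$ satisfy $\Psi(0)=0$, and suppose that $I_n+\partial\Psi/\partial w$ has the properties required of $\theta$ in $\mathcal P_s$. Let $v:[0,2]\to\R^n$ be continuous with modulus $\omega$. Then there are $\zeta\in\R^n$, a Lipschitz function $q:[0,1]\to\R^n$, and $W\in C^2(\R^{3n},\R)$ with $W(0)=0$, such that
\begin{gather}
|\zeta|+\sup_{[0,1]}|v-q|\le C\Lambda,\qquad|\nabla W-\nabla V|\le C\Lambda,\qquad\nabla^2_{y_2}W\le k_dI_n .\label{l2a}
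\end{gather}
Moreover, with $z=\zeta+k_d(v-q)$, for almost every $t$ and every $Y$,
\begin{equation}\label{l2b}
\big\langle\nabla_{y_2}W(Y),\ \dot q(t)-\Psi(\bar y+z(t))\big\rangle\le C\Lambda(\Lambda+|Y|).
\end{equation}
\end{lemma}

The examples are built from bursts and wedges. Fix a nonzero $\chi\in C_c^\infty((0,1))$ with $0\le\chi\le1$. For $\lambda\ge1$ let $\varphi_\lambda(t)=\chi(t)^2\cos\lambda t$. There is a constant $C_\chi$ such that
\begin{equation}\label{phi}
|\varphi_\lambda|\le\chi,\quad|\dot\varphi_\lambda|\le C_\chi\lambda\chi,\quad|\ddot\varphi_\lambda|\le C_\chi\lambda^2,\quad\int|\dot\varphi_\lambda|^2\ge\lambda^2/C_\chi .
\end{equation}
For the last inequality, note that $\lambda^{-2}\int|\dot\varphi_\lambda|^2$ is positive and continuous in $\lambda$ and tends to $\frac12\int\chi^4$. We choose $C_\chi$ so that \eqref{phi} also holds for $\chi^2\exp(\mathrm i\lambda t)$.

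A \emph{burst} is a time translate of $\Delta\varphi_\lambda/\lambda$, or of its complex version, with
\[
0<\Delta\le c_0\,\omega(1/\lambda),\qquad c_0=1/(4C_\chi).
\]
The derivative of a burst is bounded by $M$. By \eqref{conc}, its increments over a time $h$ are at most $C_\chi\Delta\min\{2,\lambda h\}\le\omega(h)/2$. Hence a sum of bursts on disjoint unit intervals satisfies the conditions on $\dot r$ in Assumption 2.

For $\nu>0$, choose a smooth $R$ that vanishes on $(-\infty,0]$ and whose derivative $\rho=R'$ satisfies $0\le\rho'\le1$ and $\rho(x)=x-\nu$ for $x\ge2\nu$. Then $\rho(x)\ge(x-\nu)_+$ for all $x$. The \emph{wedge potential} is the convex function
\[
F_{\lambda,\nu}(u)=\lambda R\big(u_2+u_1/\sqrt\lambda\big)+\lambda R\big(-u_2+u_1/\sqrt\lambda\big)
\]
of the first two coordinates of $u$. With $\rho_\pm=\rho(\pm u_2+u_1/\sqrt\lambda)$,
\begin{equation}\label{wedge}
\nabla F_{\lambda,\nu}=\big(\sqrt\lambda(\rho_++\rho_-),\ \lambda(\rho_+-\rho_-)\big),\qquad0\le\nabla^2F_{\lambda,\nu}\le\mathrm{diag}(2,2\lambda).
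\end{equation}
The Hessian equals $\mathrm{diag}(2,2\lambda)$ wherever both arguments of $R$ are at least $2\nu$.

\begin{lemma}\label{lem3}
Let $K_i,K_p,K_d$ be positive definite diagonal $2\times2$ matrices. Let $\lambda\ge1$, $m_1\ge1$, $0\le m_2\le\lambda$ and $r=(\Delta\varphi_\lambda/\lambda)\iota_2$. Suppose that $y\in C^3([0,1],\R^2)$, $e=\dot y$ and $u=K_iy+K_pe+K_d\dot e$ satisfy
\[
\ddot e=\ddot r-\mathrm{diag}(m_1,m_2)u-\nabla F_{\lambda,\nu}(u)+p(t),\qquad|p(t)|\le D .
\]
Then, with $\eta=\max_{[0,1]}(|y|+|e|)$ and a constant $C$ depending only on the gains,
\[
\Delta\sqrt\lambda\le C\big(m_1\eta+D+\nu\sqrt\lambda\big).
\]
\end{lemma}

The last lemma takes the place of a stability assumption in Theorem \ref{th3}.

\begin{lemma}\label{lem4}
Let $G\in C^2(\R^n,\R)$ be convex and let $Q\ge1$. Suppose that $v\in C^1([0,1],\R^n)$ satisfies
\[
|\dot v+\nabla G(v)|\le Q(1+|v|),\qquad\Big|\int_t^{t'}v\Big|\le Q\quad(0\le t\le t'\le1).
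\]
Then there is $\tilde v\in\R^n$ with $|v(1/2)|+|\tilde v|+|\nabla G(\tilde v)|\le C_Q$, where $C_Q$ depends only on $Q$.
\end{lemma}

\noindent\textbf{Proof of Theorem \ref{th1}.}

\emph{Step 1: rescaling.} Replace $x_1(t),x_2(t),u(t),r(t),d(t)$ by
\[
x_1(\epsilon t)/\epsilon,\quad x_2(\epsilon t),\quad\epsilon u(\epsilon t),\quad r(\epsilon t)/\epsilon,\quad\epsilon d(\epsilon t).
\]
The new variables satisfy \eqref{sys}--\eqref{pid} with gains $k_i,k_p,k_d$, a rescaled Brownian motion, drift $\epsilon f(\epsilon x_1,x_2,u/\epsilon)$ and diffusion $\sqrt\epsilon\,g(\epsilon x_1,x_2)$. This plant is again in $\mathcal P_s$, and its drift has Lipschitz constant $\epsilon^2L_1$ in $x_1$. Assumption 2 holds with $M$, $\epsilon^2D$, $\sqrt\epsilon\,\sigma$ and $\omega(\epsilon\,\cdot)$. We keep the original letters for the new objects and set
\[
S=\Gamma_s/\epsilon=\Lambda_s+(M+D)\epsilon^2+\sigma\sqrt\epsilon .
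\]

For each integer $j\ge0$, put $\Phi_j(u)=f(r(j),\dot r(j),u)+d(j)$. For $t\in[j,j+1]$ and all $u$,
\begin{equation}\label{freeze}
|f(r(t),\dot r(t),u)+d(t)-\Phi_j(u)|\le\epsilon^2L_1M+L_2\Lambda_s+\epsilon^2D\le CS .
\end{equation}
The map $\Phi_j$ is continuous and strongly monotone with constant $1$, so it has a unique zero $u_j^*$. By \eqref{freeze}, $|u^*_{j+1}-u^*_j|\le|\Phi_j(u^*_{j+1})|\le CS$.

\emph{Step 2: one unit interval.} Apply Lemma \ref{lem2}, shifted to $[j,j+1]$, to $v=\dot r$ and $\Psi(w)=\Phi_j(u_j^*+w)-w$. Define
\[
y_0=\int_0^te-\frac{u^*_j+\zeta}{k_i},\qquad y_1=e,\qquad y_2=q-x_2 .
\]
Then $u-u_j^*=\bar y+z$, and hence $\Phi_j(u)=\bar y+z+\Psi(\bar y+z)$. The vectors
\[
p=f(r,q,u)-f(x_1,x_2,u),\qquad p'=g(x_1,x_2)-g(r,q)
\]
satisfy the conditions of Lemma \ref{lem1}. By \eqref{l2a} and \eqref{freeze},
\begin{align*}
\dd Y={}&\big[(y_1,y_2,p-\bar y)+\xi+\big(0,0,\dot q-\Psi(\bar y+z)\big)\big]\dd t\\
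&-\big(0,0,p'+g(r,q)\big)\dd B_t,
\end{align*}
where $|\xi|+|g(r,q)|\le CS$. Lemma \ref{lem1}, \eqref{l2a} and \eqref{l2b} show that the It\^o drift of $W(Y)$ is at most
\[
-\gamma|Y|^2+CS|Y|+CS^2 .
\]
Since $|W-V|\le CS|Y|$, this is at most $-2\beta W+CS^2$ with $\beta=\gamma/(4\|P\|)$. The function $W$ is bounded below and tends to infinity with $|Y|$. Stopping at exit times from balls and using Fatou's lemma therefore excludes explosion and gives
\begin{equation}\label{unit}
\E W(Y(t))\le\exp(-2\beta(t-j))\,\E W(Y(j))+CS^2,\qquad j\le t\le j+1 .
\end{equation}
Here $\E W(Y(j))$ is finite by induction on $j$. Local existence and uniqueness follow from the local Lipschitz property of the closed loop.

\emph{Step 3: joining the intervals.} Let $Z(t)=\big(\int_0^te-u^*_{\lfloor t\rfloor}/k_i,\ e(t),\ \dot e(t)\big)$. On the closed interval $[j,j+1]$ we have $|Y-Z|\le CS$. Thus, for each $\delta\in(0,1)$,
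\[
|W(Y)-V(Z)|\le\delta V(Z)+C_\delta S^2 .
\]
Choose $\delta$ so that $(1+\delta)/(1-\delta)=\exp\beta$. Then \eqref{unit} yields
\[
\E V(Z(t))\le\exp\big(\beta-2\beta(t-j)\big)\,\E V(Z(j))+CS^2 .
\]
Iterating this at $t=j+1$ gives $\E|Z(t)|^2\le C|Z(0)|^2\exp(-\beta t)+CS^2$ for all $t\ge0$. Undoing Step 1 proves the theorem.\hfill$\square$

\medskip\noindent\textbf{Proof of Theorem \ref{th2}.}
Only the lower bound remains. We use the variables of Step 1 above and write $\omega_\epsilon(h)=\omega(\epsilon h)$. Bursts are now taken with respect to $\omega_\epsilon$. It suffices to attain each of the three terms of $S$ separately, up to a structural factor.

\emph{Step 1: linear examples.} The following three closed loops are exponentially stable by Lemma \ref{lem1}. Data that are not specified are zero.

For $f=u+\epsilon^2L_1x_1$, $r=Mt\,\iota_1$ and $d=\epsilon^2Dt\,\iota_1$, the error tends to $-\epsilon^2(L_1M+D)\iota_1/k_i$.

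For $f=u$ and $g=\sigma\sqrt\epsilon\,\iota_1$, the variance of the error tends to a positive structural multiple of $\sigma^2\epsilon$.

For $f=u$ and $r=\frac12\omega_\epsilon(1)\sin t\ \iota_1$, which is admissible by \eqref{conc}, the error approaches a sinusoid of amplitude
\begin{equation}\label{sine}
\frac{\omega_\epsilon(1)}{2\,|k_i-k_d+\mathrm i(k_p-1)|}.
\end{equation}
Since $\Lambda_0=\omega_\epsilon(1)$, this settles $s=0$.

Now let $s>0$, and fix $h$ in the range of the supremum in \eqref{Gamma}. Put $c_*=5+1/k_d$ and $\lambda=1/(c_*h)$. If $\lambda<1$, then $\omega_\epsilon(h)/h^s\le c_*\omega_\epsilon(1)$, and \eqref{sine} suffices. So assume $\lambda\ge1$ and put $\Delta=c_0\omega_\epsilon(1/\lambda)$. Then
\[
c_*\lambda\le\kappa,\qquad\Delta\lambda^s\ge c\,\omega_\epsilon(h)/h^s .
\]
It remains to produce an error of order $\Delta\lambda^s$ with $g=d=0$.

\emph{Step 2: the case $s=\frac12$.} Let $f=u+\nabla F_{\lambda,\nu}(u)$. By \eqref{wedge}, its Jacobian is symmetric with eigenvalues in $[1,3\lambda]$, so the plant is in $\mathcal P_{1/2}$. Coordinates beyond the second decouple. Take
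\[
r(t)=\frac\Delta\lambda\sum_{j\ge1}\varphi_\lambda(t-j^2)\,\iota_2 .
\]
Put $Y=(\int_0^te,e,\dot e)$, so that $\bar y=u$. As $\langle u,f(u)-u\rangle\ge0$, Lemma \ref{lem1} gives
\[
\dot V\le-\gamma|Y|^2+|\bar y||\ddot r| .
\]
Hence $Y$ is bounded and decays exponentially between bursts. The gaps between bursts tend to infinity, so $Y(j^2)\to0$. Consequently $\eta_j=\max_{[j^2,j^2+1]}(|\int_0^te|+|e|)$ satisfies
\begin{equation}\label{eta}
\limsup_{j\to\infty}\eta_j\le2\limsup_{t\to\infty}|e(t)| .
\end{equation}
Lemma \ref{lem3}, with $m_1=m_2=1$ and $p=0$, gives $\Delta\sqrt\lambda\le C(\eta_j+\nu\sqrt\lambda)$. This $C$ does not depend on $\nu$. Taking $\nu=\Delta/(2C)$ yields $\limsup|e|\ge c\Delta\sqrt\lambda$.

\emph{Step 3: the case $s=1$.} We may take $n=3$, since further coordinates can be given the decoupled dynamics $f_l=u_l$. Identify $\R^3$ with $\R\times\mathbb C$, write $u=(u_1,w)$, and let
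\[
f(u)=u+\nabla\!\!\sum_{\xi\in\{\pm1,\pm\mathrm i\}}\!\!R\big(u_1+\mathrm{Re}(\bar\xi w)\big)-\big(0,\ \mathrm i\lambda w/k_d\big).
\]
The Hessian of the sum lies between $0$ and $\mathrm{diag}(4,2,2)$, and the last term is skew. Thus $\|\theta\|\le5+\lambda/k_d\le\kappa$, and the plant is in $\mathcal P_1$. Let $r=(0,r_w)$, where $r_w$ is the sum of complex bursts starting at the times $j^2$. The proof of \eqref{eta} applies unchanged.

Shift the $j$-th burst to $[0,1]$ and put $A=\sum_\xi\rho(u_1+\mathrm{Re}(\bar\xi w))$. Then
\[
\ddot e_1=-u_1-A,\qquad A\ge0,\qquad A\ge u_1+|w|/\sqrt2-\nu .
\]
Integration by parts gives $|\int\chi u_1|+|\int\chi\ddot e_1|\le C\eta_j$. It follows that
\begin{equation}\label{cone}
\int\chi(A+|w|)\le C(\eta_j+\nu).
\end{equation}
The complex component of \eqref{pid} gives $|\dot e_w|\le C(|w|+\eta_j)$. Differentiating that component, we obtain
\[
|\dot w-\mathrm i\lambda w-k_d\ddot r_w|\le C(|w|+A+\eta_j).
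\]
Integrate against $\chi^2\exp(-\mathrm i\lambda t)$. After an integration by parts, the term $\dot w-\mathrm i\lambda w$ contributes at most $C\int\chi|w|$ in absolute value. By \eqref{phi}, the term $k_d\ddot r_w$ contributes at least $c\Delta\lambda$ in absolute value. With \eqref{cone} this gives $\Delta\lambda\le C(\eta_j+\nu)$. Taking $\nu$ small and using \eqref{eta}, we get $\limsup|e|\ge c\Delta\lambda$.

Taking the supremum over $h$ and undoing the rescaling completes the proof.\hfill$\square$

\medskip\noindent\textbf{Proof of Theorem \ref{th3}.}
Further coordinates with $f_l=u_l$ decouple under diagonal gains, so let $n=2$.

\emph{Step 1: the plant.} By the hypothesis on $\omega$, we can choose $\lambda_j$ with
\[
\lambda_1\ge\max\{16,2D\},\qquad\lambda_{j+1}\ge4\lambda_j,\qquad\omega(1/\lambda_j)\sqrt{\lambda_j}\ge j^2 .
\]
Put $\nu_j=\lambda_j^{-1/2}$ and $a_j=\lambda_j^3\iota_1$, and define
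\[
\Phi(u)=u+\sum_{l\ge1}\nabla F_{\lambda_l,\nu_l}(u-a_l).
\]
The arguments of $R$ in the $l$-th term are $\pm u_2+(u_1-\lambda_l^3)/\sqrt{\lambda_l}$. They are negative on the set $\{u_1\le\lambda_l^3/2,\ |u_2|\le\lambda_l^2\}$, so the sum is locally finite. Hence $\Phi$ is smooth, $\Phi(0)=0$, and the Jacobian of $\Phi$ is symmetric and at least $I_2$.

Consider the ball $|u-a_j|\le\lambda_j^2$. The terms with $l>j$ vanish on it. For $l<j$, both arguments are at least $\lambda_j^{5/2}/2-\lambda_j^2\ge2\nu_l$ on it, so these terms are affine there. Therefore
\begin{equation}\label{local}
\Phi(a_j+w)-\Phi(a_j)=\mathrm{diag}(m_1,m_2)w+\nabla F_{\lambda_j,\nu_j}(w)\qquad(|w|\le\lambda_j^2),
\end{equation}
where $m_1=2j-1$ and $m_2=1+2\sum_{l<j}\lambda_l\le\lambda_j$.

\emph{Step 2: the reference.} By symmetry in $u_2$, we have $\Phi(a_j)=Dt_j\iota_1$ for some $t_j$. Strong monotonicity gives $t_1\ge2$ and $t_{j+1}-t_j\ge2$. Put
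\[
\Delta_j=\frac{c_0j^2}{\sqrt{\lambda_j}},\qquad r(t)=\sum_{j\ge1}\frac{\Delta_j}{\lambda_j}\varphi_{\lambda_j}(t-t_j)\,\iota_2 .
\]
This is a sum of disjoint bursts, so Assumption 2 holds. Since $\Delta_j\to0$, both $r$ and $\dot r$ tend to zero.

Fix the gains and the initial state. As $\langle u,\Phi(u)\rangle\ge0$, the function $J=|\int_0^te|^2+|e|^2+u^\top K_d^{-1}u$ satisfies $\dot J\le C(J+|\ddot r-d|^2)$, with $C$ depending on the gains. The solution is therefore global. Suppose, for a contradiction, that $e$ is bounded. From now on $C$ may depend on the gains, on $D$ and on $\sup|e|$, but not on $j$.

\emph{Step 3: the state before a burst.} On $[t_j-1,t_j+1]$ put $y=\int_0^te-K_i^{-1}a_j$ and $w=u-a_j$. Then
\begin{equation}\label{shift}
w=K_iy+K_pe+K_d\dot e,\qquad\ddot e=\ddot r-\big(\Phi(a_j+w)-\Phi(a_j)\big)+D(t-t_j)\iota_1 .
\end{equation}
On $[t_j-1,t_j]$, where $r=0$, let $v=K_d^{-1/2}(w-K_iy(t_j))$. Since $e$ is bounded, $|v-K_d^{1/2}\dot e|\le C$. So the integral of $v$ over any subinterval is bounded by $C$. Moreover, \eqref{shift} gives $|\dot v+\nabla G(v)|\le C(1+|v|)$, where $G$ is a convex function with
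\[
\nabla G(v)=K_d^{1/2}\big[\Phi\big(a_j+K_iy(t_j)+K_d^{1/2}v\big)-\Phi(a_j)\big].
\]
Lemma \ref{lem4} provides $\tilde v$ with $|v(t_j-\frac12)|+|\tilde v|+|\nabla G(\tilde v)|\le C$. Strong monotonicity of $\Phi$ gives $|K_iy(t_j)+K_d^{1/2}\tilde v|\le C$, and hence $|y(t_j)|\le C$. Therefore
\begin{equation}\label{before}
\max_{[t_j-1,t_j+1]}|y|\le C,\qquad|w(t_j-\tfrac12)|\le C .
\end{equation}

\emph{Step 4: the burst.} On $[t_j-\frac12,t_j+1]$ we have $|\dot e|\le C(1+|w|)$ and $|\ddot r|\le C\lambda_j$. By \eqref{shift} and the monotonicity of $\Phi$,
\[
\frac{\dd}{\dd t}\,w^\top K_d^{-1}w\le C|w|\,(|w|+\lambda_j).
\]
Gronwall's inequality and \eqref{before} give $|w|\le C\lambda_j$ on this interval. For large $j$, formula \eqref{local} thus holds throughout the burst, and Lemma \ref{lem3} applies with $\eta\le C$. It yields
\[
c_0j^2=\Delta_j\sqrt{\lambda_j}\le C\big((2j-1)+D+1\big),
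\]
which is false for large $j$. Hence $e$ is unbounded.\hfill$\square$

\section{Conclusions}
For the high-gain PID tuning of \cite{ZY}, we have found the exact order of the worst-case steady-state tracking error in the gain parameter, the input gain ratio, the smoothness of the reference, the disturbance rate and the noise intensity. Regulation needs no upper bound on the input gain. For multi-input plants with symmetric input Jacobian, tracking under disturbances of bounded rate needs one exactly when the reference velocity may be rougher than $1/2$-H\"older.

One case is not settled here. For nonsymmetric Jacobians with $n=2$, the theorems give only $c\,\Gamma_{1/2}\le\mathcal E_1\le C\,\Gamma_1$. It would also be useful to know the best dependence of the constants on $n$, and whether Theorem \ref{th3} extends to non-diagonal gain matrices.

\section{Appendix}
\noindent\textbf{Proof of Lemma \ref{lem1}.} Direct expansion gives
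\begin{equation}\label{id}
\big\langle\nabla V,(y_1,y_2,-\bar y)\big\rangle=-k_i^2|y_0|^2-(k_p^2-2k_ik_d)|y_1|^2-(k_d^2-k_p)|y_2|^2 .
\end{equation}
By \eqref{omega}, $k_pk_d>k_p^2/k_d>2k_i$, so the linear system $\dot Y=(y_1,y_2,-\bar y)$ is Hurwitz. Along each of its nonzero solutions, $V$ decreases strictly to zero. Hence $P$ is positive definite.

Condition \eqref{omega} also implies $\min\{k_p,k_d\}>2(L_1+L_2)$. With $\hat k=(k_pL_2+k_dL_1)/2$, it follows that
\begin{align*}
|\bar y||p|&\le\tfrac12k_i^2|y_0|^2+(L_1^2+k_pL_1+\hat k)|y_1|^2+(L_2^2+k_dL_2+\hat k)|y_2|^2\\
&\le\tfrac12k_i^2|y_0|^2+\bar k\big(|y_1|^2+|y_2|^2\big).
\end{align*}
Finally, $\frac12k_d|p'|^2\le k_d(N_1^2|y_1|^2+N_2^2|y_2|^2)$. Add these two bounds to \eqref{id} and use \eqref{omega}.\hfill$\square$

\medskip\noindent\textbf{Proof of Lemma \ref{lem2}.} For $0<h\le1$, the average $v^h(t)=h^{-1}\int_t^{t+h}v$ satisfies
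\begin{equation}\label{avg}
|v-v^h|\le\omega(h),\qquad|\dot v^h|\le\omega(h)/h .
\end{equation}
The same bounds hold for each coordinate in any orthonormal basis.

\emph{Case $s=\frac12$.} Take $W=V$. We have $\Psi=\nabla G$ with $G$ convex, $G\ge G(0)=0$, and $G(w)\le\kappa|w|^2/2$ if $\kappa$ is finite. Put
\[
A=\max\{k_dn^2,2n^3\},\qquad K=A\Lambda,\qquad\mathcal C=\{w:|w|\le K,\ G(w)\le K^2\}.
\]
The set $\mathcal C$ is a compact convex neighborhood of $0$, and it contains the ball of radius $K/\sqrt\kappa$ about $0$. John's theorem \cite{John} states that, for any compact convex set $\mathcal C\subset\R^n$ with nonempty interior, there are a point $\zeta$ and an ellipsoid $\mathcal D$ centered at $0$ such that
\[
\zeta+\mathcal D\subset\mathcal C\subset\zeta+n\mathcal D .
\]
Use coordinates along the axes of $\mathcal D$, and let $a_1,\dots,a_n>0$ be its semi-axes. Comparing widths gives $K/(n\sqrt\kappa)\le a_l\le K$. Define
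\[
h_l=(a_l/K)^2,\qquad q_l=v_l^{h_l}\qquad(l=1,\dots,n).
\]
If $h_l\ge1/\kappa$, then $\omega(h_l)\le\Lambda\sqrt{h_l}$. Otherwise $\omega(h_l)\le\omega(1/\kappa)\le\Lambda/\sqrt\kappa\le n\Lambda\sqrt{h_l}$. In both cases $\omega(h_l)\le na_l/A$, and \eqref{avg} gives
\begin{equation}\label{axes}
k_d|v_l-q_l|\le\frac{a_l}n,\qquad|\dot q_l|\le\frac{K^2}{2n^2a_l}.
\end{equation}
The first inequality shows that $z(t)\in\zeta+\mathcal D\subset\mathcal C$. Together with $|\zeta|\le K$, it also proves \eqref{l2a}.

Since $0\in\mathcal C\subset\zeta+n\mathcal D$, every $w\in\mathcal C$ satisfies $|w_l|\le2na_l$. The second inequality in \eqref{axes} then gives $|\langle w,\dot q\rangle|\le K^2$ for $w\in\mathcal C$. For arbitrary $w\in\R^n$, convexity shows that $w/\mu\in\mathcal C$ with $\mu=1+|w|/K+G(w)/K^2$. Therefore
\[
\langle w-z,\dot q\rangle\le2K^2+K|w|+G(w).
\]
Convexity also gives
\[
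\langle w-z,\nabla G(w)\rangle\ge G(w)-G(z)\ge G(w)-K^2 .
\]
On subtraction $G(w)$ cancels, and we obtain
\[
\langle w-z,\dot q-\Psi(w)\rangle\le3K^2+K|w|\le4K^2+K|w-z| .
\]
With $w=\bar y+z$, this is \eqref{l2b}.

\emph{Case $s=1$.} Take $W=V$ and $\zeta=0$. If $\kappa<\infty$, let $q=v^{1/\kappa}$. Then $|v-q|\le\Lambda/\kappa$ and $|\dot q|\le\Lambda$, and $|\Psi(z)|\le(\kappa+1)|z|\le2k_d\Lambda$. If $\kappa=\infty$, then $v$ is $\Lambda$-Lipschitz and we take $q=v$, so that $z=0$. In both cases the monotonicity of $\Psi$ gives
\[
\langle\bar y,\dot q-\Psi(\bar y+z)\rangle\le\langle\bar y,\dot q-\Psi(z)\rangle\le(1+2k_d)\Lambda|\bar y| .
\]

\emph{Case $s=0$.} In a suitable orthonormal basis, each $\Psi_l$ is a nondecreasing function of $w_l$ alone and vanishes at $0$. Take $\zeta=0$ and $q=v^1$, and put $K=k_d\Lambda$. Then $|z|\le K$ and $|\dot q|\le\Lambda$.

Choose an even $\vartheta\in C^2(\R)$ with $\vartheta(0)=0$ and $0\le\vartheta''\le1$, such that $\vartheta''=1$ on $[-K,K]$ and $\vartheta''=0$ outside $[-2K,2K]$. Set
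\[
W=V-\frac1{k_d}\sum_{l=1}^n\vartheta(\bar y_l).
\]
As $|\vartheta'|\le2K$ and $\vartheta$ is convex, \eqref{l2a} holds. The $l$-th coordinate of $\nabla_{y_2}W$ is $\bar y_l-\vartheta'(\bar y_l)$. It vanishes when $|\bar y_l|\le K$. When it is nonzero, it has the sign of $\bar y_l$, which is then also the sign of $\bar y_l+z_l$. Thus $\langle\nabla_{y_2}W,\Psi(\bar y+z)\rangle\ge0$. Since $|\nabla_{y_2}W|\le|\bar y|$, inequality \eqref{l2b} follows.\hfill$\square$

\medskip\noindent\textbf{Proof of Lemma \ref{lem3}.} Put $A=\rho_++\rho_-$ and $T=m_1\eta+D$. Integration by parts gives $|\int\chi u_1|+|\int\chi\ddot e_1|\le C\eta$. The first component of the equation reads $\sqrt\lambda A=-\ddot e_1-m_1u_1+p_1$, so $\int\chi A\le CT/\sqrt\lambda$. We also have $|u_2|\le A+\nu-u_1/\sqrt\lambda$. Hence
\begin{equation}\label{thin}
\int\chi\,(A+|u_2|)\le CT/\sqrt\lambda+\nu .
\end{equation}
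Let $k$ be the second diagonal entry of $K_d$. The formula for $u_2$ gives $|\dot e_2|\le C(|u_2|+\eta)$. Differentiating that formula and using the second component of the equation, we get
\[
|k\ddot r_2-\dot u_2|\le C\lambda(A+|u_2|)+CT .
\]
Integrate against $\varphi_\lambda$, and integrate the terms $\ddot r_2$ and $\dot u_2$ by parts. By \eqref{phi} and \eqref{thin},
\[
\frac{k\Delta\lambda}{C_\chi}\le k\Big|\int\ddot r_2\varphi_\lambda\Big|\le C\lambda\int\chi(A+|u_2|)+CT\le C\sqrt\lambda\,T+C\lambda\nu .
\]
Division by $\sqrt\lambda$ proves the lemma.\hfill$\square$

\medskip\noindent\textbf{Proof of Lemma \ref{lem4}.} We first derive a form of the classical smoothing estimate for convex gradient flows \cite{Bre}. If $\dot x=-\nabla G(x)$, then $|\dot x|$ is nonincreasing, so the solution exists for all positive times. By convexity,
\begin{align*}
\tfrac12|x(t)-x(0)|^2&=\int_0^t\langle\nabla G(x(\tau)),x(\tau)-x(t)\rangle\,\dd\tau\\
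&\ge\int_0^t\big[G(x(\tau))-G(x(t))\big]\dd\tau\ge\int_0^t(t-\tau)|\dot x(t)|^2\,\dd\tau .
\end{align*}
Thus $t|\dot x(t)|\le|x(t)-x(0)|$.

Suppose that $|v|\le2U$ on $I=[t_*-\ell,t_*+\ell]\subset[0,1]$, where $U\ge1$ and $0<\ell\le1/(24Q)$. Let $x$ be the gradient flow with $x(t_*-\ell)=v(t_*-\ell)$. Monotonicity of $\nabla G$ gives $|x-v|\le2\ell\cdot3QU$ on $I$. Together with the smoothing estimate, this yields
\begin{equation}\label{flow}
|x-v|\le U/4\ \text{ on }I,\qquad|\dot x(t)|\le5U/\ell\ \text{ for }t\ge t_* .
\end{equation}

Let $m(t)=\min\{t,1-t\}$. We claim that $m|v|\le1920Q^2$ on $[0,1]$. Let $t_*$ maximize $m|v|$ and put $U=|v(t_*)|$. We may assume $m(t_*)>0$ and $U\ge1$. With $\ell=m(t_*)/(24Q)$, we have $m\ge m(t_*)/2$ on $I$, and so $|v|\le2U$ there. By \eqref{flow}, $|v-v(t_*)|\le3U/4$ on $[t_*,t_*+\ell/20]$. The integral of $v$ over this interval therefore has norm at least $U\ell/80$. Hence $U\ell\le80Q$, which proves the claim.

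In particular, $|v|\le7680Q^2$ on $[\frac14,\frac34]$. Apply \eqref{flow} once more, with $t_*=\frac12$, $\ell=1/(24Q)$ and $U=3840Q^2$. The point $\tilde v=x(1/2)$ has the required properties.\hfill$\square$

\begin{thebibliography}{99}
\bibitem{AH} K. J. \AA str\"om and T. H\"agglund, \emph{PID Controllers: Theory, Design, and Tuning}, 2nd ed., Instrument Society of America, 1995.
\bibitem{Bre} H. Br\'ezis, \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}, North-Holland, 1973.
\bibitem{CMR} C. Castaing, N. Marie and P. Raynaud de Fitte, Sweeping processes perturbed by rough signals, arXiv:1702.06495.
\bibitem{DGN} O. Devolder, F. Glineur and Yu. Nesterov, First-order methods of smooth convex optimization with inexact oracle, \emph{Mathematical Programming} 146 (2014), 37--75.
\bibitem{John} F. John, Extremum problems with inequalities as subsidiary conditions, in \emph{Studies and Essays Presented to R. Courant on his 60th Birthday}, Interscience, 1948, 187--204.
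\bibitem{Tan} H. Tanaka, Stochastic differential equations with reflecting boundary condition in convex regions, \emph{Hiroshima Mathematical Journal} 9 (1979), 163--177.
\bibitem{ZZG} J. Zhang, C. Zhao and L. Guo, On PID control theory for nonaffine uncertain stochastic systems, \emph{Journal of Systems Science and Complexity}, doi:10.1007/s11424-022-1486-9.
\bibitem{Z26} C. Zhao, Exact PID and PI gain regions for uncertain non-affine MIMO systems, arXiv:2609.11130, 2026.
\bibitem{ZG17} C. Zhao and L. Guo, PID controller design for second order nonlinear uncertain systems, \emph{Science China Information Sciences} 60 (2017), 022201.
\bibitem{ZG22} C. Zhao and L. Guo, Towards a theoretical foundation of PID control for uncertain nonlinear systems, \emph{Automatica} 142 (2022), 110360.
\bibitem{ZY} C. Zhao and S. Yuan, Tracking performance of PID for nonlinear stochastic systems, arXiv:2303.10537, 2023.
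\bibitem{ZZG26} C. Zhao, J. Zhu and L. Guo, Necessary and sufficient criteria for global PID regulation of nonlinear uncertain systems, arXiv:2610.32703, 2026.
\end{thebibliography}

\end{document}
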